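\documentclass[journal]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\mb}[1]{{\mathbf{#1}}}
\newcommand{\mc}[1]{{\mathcal{#1}}}

\begin{document}

\title{A Short Proof of Tight Curvature Bounds \\ for Robust Active Target Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust Active Target Tracking (\texttt{RATT}) is an algorithm of Zhou and Kumar that chooses the motions of a robot team whose sensors and communication links may be attacked. Its approximation guarantee was obtained by a long case analysis of the attacks. In this paper, we give a short, self-contained proof of a stronger guarantee. We show that \texttt{RATT}'s control inputs are approximately optimal for every subset of the robots simultaneously, so the attacks need not be analyzed at all. The argument consists of two telescoping sums and one chain of three inequalities. For a normalized, non-decreasing objective with total curvature $c$, it gives the approximation ratio $(1-c)^2$. If the objective is also submodular, with curvature $k$, it gives $1-k$. Both ratios hold for any numbers of sensing and communication attacks, and they imply the bounds of Zhou and Kumar. We also show that, over these two classes of set functions, neither ratio can be improved for \texttt{RATT} as a function of the curvature alone.
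\end{abstract}

\begin{IEEEkeywords}
Multi-Robot Systems; Target Tracking; Attack-Robust Planning; Greedy Algorithms; Curvature.
\end{IEEEkeywords}

\section{Introduction}

Robots that follow moving targets improve their estimates by pooling what they measure. An adversary can interfere with this in two ways:
\begin{itemize}
\item \textit{Sensing attacks:} Blind some of the robots, so that their measurements are lost;
\item \textit{Communication attacks:} Jam some of the links, so that the team splits into subgroups that estimate separately.
\end{itemize}
Zhou and Kumar~\cite{zk} formulated the problem of planning against both, and proposed the algorithm \texttt{RATT} for it. The algorithm lets some robots, the \textit{baits}, take their individually best actions, and plans greedily for the others. Their main theorem~\cite[Theorem~1]{zk} gives \texttt{RATT} the approximation ratios
\begin{equation}\label{eq:old}
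\begin{aligned}
&\min\Big[(1-c_\Phi)^3,\ \frac{(1-c_\Phi)^2}{\alpha_{c,s}}\Big] \quad\text{and}\\
&\min\Big[\frac{1-k_\Phi}{1+k_\Phi},\ \frac{1-k_\Phi}{\alpha_{c,s}}\Big]
\end{aligned}
\end{equation}
for non-decreasing objectives $\Phi$ and for non-decreasing submodular objectives $\Phi$, respectively. Here $c_\Phi$ is the total curvature, $k_\Phi$ is the curvature, and $\alpha_{c,s}$ is the number of baits that \texttt{RATT} adds on account of the communication attacks.

The proof in~\cite{zk} classifies how the two kinds of robots are spread over the subgroups, and then how the sensing attacks are spread over them. For non-decreasing objectives it works through six such cases and omits the others for space. It relies on several lemmas of~\cite{tjp} and on the greedy guarantees of~\cite{cc,svw}.

The bait construction comes from work on removal attacks alone. For example, \cite{tjp} proves the ratios $(1-c_\Phi)^3$ and $(1-k_\Phi)/(1+k_\Phi)$ under a matroid constraint; \cite{zhou19} adapts the method to target tracking, with a curvature measured on feasible selections only; and \cite{hwang} has recently added a connectivity constraint. These analyses trade surviving baits for attacked greedy robots, and then apply a separate guarantee for the greedy step.

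The constants $(1-c_\Phi)^2$ and $1-k_\Phi$ have appeared in two more restrictive situations. First, \cite[Theorem~1]{stp} obtains them against sensing attacks, provided that the non-bait robots solve their joint planning problem exactly; that paper loses further factors when they plan sequentially. Second, they are known when every robot is a bait; see~\cite[Remark~1]{zk} and, for submodular objectives, \cite[Remark~2]{zhou20}. The all-bait calculation in~\cite{zk} already compares two plans on the same surviving robots, and it is the closest precedent for our argument.

Our tools are also familiar. Telescoping an objective and comparing marginal gains is the usual way to analyze greedy algorithms~\cite{fnw,cc,svw}. Agents that optimize given only some of their predecessors' choices are studied, without attacks, in~\cite{gs,grimsman,biggs}. What we add is the observation that the comparison of marginal gains, applied to baits and greedy robots alike, holds on every subset of the team.

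\textbf{Contributions.} We keep the problem and the algorithm of~\cite{zk}, and make three contributions to the analysis.

\textbf{1. Proof.} We prove the main theorem of~\cite{zk} from the definitions. The proof does not distinguish between attacks, and it uses no earlier lemma or greedy guarantee.

\textbf{2. Bounds.} The same proof replaces the ratios in eq.~\eqref{eq:old} by $(1-c_\Phi)^2$ for normalized, non-decreasing objectives, and by $1-k_\Phi$ for those that are also submodular. In particular, the dependence on $\alpha_{c,s}$ disappears.

\textbf{3. Tightness.} We construct set functions in both classes on which \texttt{RATT} comes arbitrarily close to these ratios. Hence the bound $(1-c_\Phi)^3$, whose tightness is left open in~\cite{zk}, is not tight for $0<c_\Phi<1$, and the correct exponent for \texttt{RATT} is $2$.

\section{Problem Formulation}\label{sec:problem}

We recall the problem of~\cite{zk}. The motion and measurement models affect it only through the objective function, so we do not repeat them.

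\textbf{Notation.} For a set function $\phi$, we write $\phi(x\mid\mc{Y})\triangleq\phi(\mc{Y}\cup\{x\})-\phi(\mc{Y})$ for the marginal gain of $x$ given $\mc{Y}$, and we abbreviate $\phi(\{x\})$ to $\phi(x)$.

\subsection{Framework}

\paragraph{Robots} The team is $\mc{V}=\{1,\dots,N\}$. Robot $i$ has a finite, non-empty set $\mc{U}_i$ of control inputs. Each input is labeled by its robot, so these sets are disjoint. A \textit{joint control} is a tuple $\mb{w}=(w_1,\dots,w_N)$ with $w_i\in\mc{U}_i$. For $\mc{W}\subseteq\mc{V}$, let $\mb{w}_{\mc{W}}\triangleq\{w_i:i\in\mc{W}\}$.

\paragraph{Objective} The real number $\Phi(\mb{w}_{\mc{W}})$ is the tracking quality that the robots in $\mc{W}$ obtain by applying the inputs $\mb{w}_{\mc{W}}$ and pooling their measurements. Thus $\Phi$ is defined on the sets that contain at most one input per robot.

\paragraph{Attacks} Before the attack, the communication graph $(\mc{V},\mc{E})$ is complete. An \textit{attack} is a pair $\mc{A}=(\mc{A}_s,\mc{A}_c)$. It removes the measurements of the robots in $\mc{A}_s\subseteq\mc{V}$ and the links in $\mc{A}_c\subseteq\mc{E}$. Robots in $\mc{A}_s$ still relay messages. The team is credited with the quality of its best subgroup,
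\begin{equation}\label{eq:team}
F(\mb{w},\mc{A})\triangleq\max_{\mc{C}}\ \Phi(\mb{w}_{\mc{C}\setminus\mc{A}_s}),
\end{equation}
where $\mc{C}$ ranges over the connected components of $(\mc{V},\mc{E}\setminus\mc{A}_c)$. This is the quantity denoted by $\Phi(\mc{V}\setminus\mc{A}_s,\mc{E}\setminus\mc{A}_c)$ in~\cite{zk}.

\subsection{Problem Definition}

\begin{problem}[\textbf{Robust Tracking}~\cite{zk}]\label{prob}
Given integers $0\le\alpha_s\le N$ and $0\le\alpha_c\le\binom{N}{2}$, find a joint control that attains
\[
\Phi^\star\triangleq\max_{\mb{w}}\ \min_{|\mc{A}_s|\le\alpha_s,\ |\mc{A}_c|\le\alpha_c}F(\mb{w},\mc{A}).
\]
\end{problem}

\section{Algorithm for Problem~\ref{prob}}\label{sec:algorithm}

\texttt{RATT}~\cite[Algorithms~1 and~2]{zk} has two steps.

\subsection{Number of Baits (Step-1 of \texttt{RATT})}

For $n\in\{1,\dots,N\}$, write $N=qn+r$ with $0\le r<n$, and let $\overline{e}_n\triangleq q\binom{n}{2}+\binom{r}{2}$. Let $n_{\max}$ be the least $n$ with $\overline{e}_n\ge\binom{N}{2}-\alpha_c$. Set $\alpha_{c,s}\triangleq N-n_{\max}$ and $\alpha\triangleq\alpha_s+\alpha_{c,s}$.

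\subsection{Choice of Inputs (Step-2 of \texttt{RATT})}

\begin{enumerate}
\item \textit{Bait robots.} Take the $\min(\alpha,N)$ robots with the largest values of $\max_{x\in\mc{U}_i}\Phi(x)$. Give each of them an input $u_i$ that attains this maximum.
\item \textit{Greedy robots.} Start from $\mc{S}=\emptyset$. While some robot has no input, choose such a robot $i$ and an input $u_i\in\mc{U}_i$ that together maximize $\Phi(u_i\mid\mc{S})$, and add $u_i$ to $\mc{S}$.
\end{enumerate}
The output is $\mb{u}=(u_1,\dots,u_N)$. Note that the baits' inputs never enter $\mc{S}$. Ties are broken arbitrarily.

\section{Performance Analysis of \texttt{RATT}}\label{sec:analysis}

We first fix the properties of set functions that we use, and then state the bounds.

\subsection{Properties of Set Functions}\label{subsec:properties}

Let $\phi:2^{\mc{X}}\to\mathbb{R}$ with $\mc{X}$ finite. Below, $x$ ranges over $\mc{X}$, and $\mc{Y},\mc{Y}'$ range over the subsets of $\mc{X}\setminus\{x\}$.

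\vspace{3pt}\noindent\textbf{Normalized and non-decreasing:} $\phi$ is normalized if $\phi(\emptyset)=0$, and non-decreasing if always $\phi(x\mid\mc{Y})\ge0$.

\vspace{3pt}\noindent\textbf{Submodularity:} $\phi$ is submodular if $\phi(x\mid\mc{Y})\ge\phi(x\mid\mc{Y}')$ whenever $\mc{Y}\subseteq\mc{Y}'$.

\vspace{3pt}\noindent\textbf{Total curvature~\cite{svw}:} For non-decreasing $\phi$, the total curvature $c_\phi$ is the least $c\in[0,1]$ such that always
\begin{equation}\label{eq:curv}
\phi(x\mid\mc{Y})\ge(1-c)\,\phi(x\mid\mc{Y}').
\end{equation}

\noindent\textbf{Curvature~\cite{cc}:} For normalized, non-decreasing, submodular $\phi$, the curvature $k_\phi$ is the least $k\in[0,1]$ such that $\phi(x\mid\mc{X}\setminus\{x\})\ge(1-k)\phi(x)$ for all $x$. For such $\phi$, the smallest and largest marginal gains of $x$ are $\phi(x\mid\mc{X}\setminus\{x\})$ and $\phi(x)$. Hence $k_\phi=c_\phi$.

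\vspace{3pt}
These are the usual definitions with the denominators cleared. We apply them to $\Phi$ one joint control at a time, as~\cite{zhou19} does for $k_\Phi$. That is, $\Phi$ is called normalized, non-decreasing, or submodular if its restriction to the subsets of $\mb{w}_{\mc{V}}$ is so for every joint control $\mb{w}$. Likewise, $c_\Phi$ and $k_\Phi$ are the largest total curvature and curvature of these restrictions. This regards $\Phi$ as a function of the set of robots, as in~\cite{zk}.

One may instead define $\Phi$ on all subsets of $\bigcup_i\mc{U}_i$ and take the properties and curvatures on that ground set. The restrictions then inherit the properties, and by eq.~\eqref{eq:curv} their curvatures are no larger. Our lower bounds therefore hold under that convention too.

\subsection{Performance Analysis for \texttt{RATT}}

Let $\mb{u}$ be \texttt{RATT}'s output, and let $\mc{A}^\star$ minimize $F(\mb{u},\mc{A})$ over the attacks allowed in Problem~\ref{prob}.

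\begin{theorem}[Approximation bound]\label{thm:main}
Let $\Phi$ be normalized and non-decreasing. Set $\rho=1-k_\Phi$ if $\Phi$ is submodular, and $\rho=(1-c_\Phi)^2$ otherwise. Then, for every joint control $\mb{v}$ and every $\mc{W}\subseteq\mc{V}$,
\begin{equation}\label{eq:subset}
\Phi(\mb{u}_{\mc{W}})\ge\rho\,\Phi(\mb{v}_{\mc{W}}).
\end{equation}
Consequently, for all $\alpha_s$ and $\alpha_c$,
\begin{equation}\label{eq:main}
F(\mb{u},\mc{A}^\star)\ge\rho\,\Phi^\star.
\end{equation}
\end{theorem}

\begin{theorem}[Tightness]\label{thm:tight}
Let $0<c<1$ and $\delta>0$. There are instances of Problem~\ref{prob} with $\alpha_c=0$, $\Phi^\star>0$, and a normalized, non-decreasing set function $\Phi$ such that, however \texttt{RATT} breaks ties,
\begin{enumerate}
\item in one instance, $c_\Phi=c$ and
\[
F(\mb{u},\mc{A}^\star)/\Phi^\star<(1-c)^2+\delta;
\]
\item in another, $\Phi$ is submodular, $k_\Phi=c$, and
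\[
F(\mb{u},\mc{A}^\star)/\Phi^\star<1-c+\delta.
\]
\end{enumerate}
\end{theorem}

Both theorems are proved in the appendix.

Theorem~\ref{thm:main} contains~\cite[Theorem~1]{zk}. Indeed, we always have $\rho\ge(1-c_\Phi)^2\ge(1-c_\Phi)^3$, and for submodular $\Phi$ we have $\rho\ge(1-k_\Phi)/(1+k_\Phi)$. So $\rho$ is at least the first entry of the corresponding minimum in eq.~\eqref{eq:old}. (The second entry is read as $+\infty$ when $\alpha_{c,s}=0$.)

Theorem~\ref{thm:tight} concerns \texttt{RATT} on general set functions. It does not rule out better ratios for other algorithms, for particular attack budgets, or for particular filtering objectives.

\begin{remark}
The proof of Theorem~\ref{thm:main} uses neither the number of baits nor the rule that selects them. The theorem therefore also holds for the plain greedy algorithm, which has no baits. In particular, the advantage of \texttt{RATT} over plain greedy seen in the simulations of~\cite{zk} is not explained by these curvature bounds.
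\end{remark}

\section{Conclusion}

We derived \texttt{RATT}'s guarantee from a comparison that holds on every subset of the robots. This removes the case analysis of attacks. For normalized, non-decreasing objectives it gives the ratio $(1-c_\Phi)^2$, and with submodularity it gives $1-k_\Phi$. In terms of the curvature alone, both are best possible for \texttt{RATT}.

Two questions remain. One is whether another polynomial-time algorithm for Problem~\ref{prob} improves on $(1-c_\Phi)^2$. The other is which properties of a tracking objective make baits provably useful.

\appendices
\section*{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Proof of eq.~\eqref{eq:subset}}
Renumber the robots so that the greedy robots come first, in the order in which they were chosen. Let $\mc{S}_i=\{u_1,\dots,u_{i-1}\}$ if $i$ is a greedy robot, and $\mc{S}_i=\emptyset$ if $i$ is a bait. In both cases, $u_i$ maximizes $\Phi(\,\cdot\mid\mc{S}_i)$ over $\mc{U}_i$.

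Fix $\mb{v}$ and $\mc{W}$. For $i\in\mc{W}$, let
\[
\mc{P}_i=\{u_j: j\in\mc{W},\, j<i\},\quad
\mc{Q}_i=\{v_j: j\in\mc{W},\, j>i\}.
\]
Telescoping forward for $\mb{u}$ and backward for $\mb{v}$ gives
\begin{equation}\label{eq:telescope}
\Phi(\mb{u}_{\mc{W}})=\sum_{i\in\mc{W}}\Phi(u_i\mid\mc{P}_i),\quad
\Phi(\mb{v}_{\mc{W}})=\sum_{i\in\mc{W}}\Phi(v_i\mid\mc{Q}_i).
\end{equation}
We compare the two sums term by term:
\begin{align}
\Phi(u_i\mid\mc{P}_i)
&\ge(1-c_\Phi)\,\Phi(u_i\mid\mc{S}_i)\label{eq:c1}\\
&\ge(1-c_\Phi)\,\Phi(v_i\mid\mc{S}_i)\label{eq:c2}\\
&\ge(1-c_\Phi)^2\,\Phi(v_i\mid\mc{Q}_i).\label{eq:c3}
\end{align}
Ineq.~\eqref{eq:c1} is eq.~\eqref{eq:curv} for the joint control $\mb{u}$. Ineq.~\eqref{eq:c2} holds by the choice of $u_i$. Ineq.~\eqref{eq:c3} is eq.~\eqref{eq:curv} for the joint control $(u_1,\dots,u_{i-1},v_i,\dots,v_N)$, which contains $\mc{S}_i$, $v_i$, and $\mc{Q}_i$.

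If $\Phi$ is submodular, then $c_\Phi=k_\Phi$, and one of the two factors is not needed. For a greedy robot, $\mc{P}_i\subseteq\mc{S}_i$, so step~\eqref{eq:c1} loses no factor. For a bait, $\mc{S}_i=\emptyset\subseteq\mc{Q}_i$, so step~\eqref{eq:c3} loses no factor.

Thus $\Phi(u_i\mid\mc{P}_i)\ge\rho\,\Phi(v_i\mid\mc{Q}_i)$ for every $i\in\mc{W}$. By eq.~\eqref{eq:telescope}, summing over $i$ gives eq.~\eqref{eq:subset}.

\subsubsection{Proof of eq.~\eqref{eq:main}}
Let $\mb{v}$ be optimal for Problem~\ref{prob}. Apply eq.~\eqref{eq:subset} to each set $\mc{C}\setminus\mc{A}_s^\star$ that occurs in eq.~\eqref{eq:team} for the attack $\mc{A}^\star$, and take the maximum over $\mc{C}$. This gives
\[
F(\mb{u},\mc{A}^\star)\ge\rho\,F(\mb{v},\mc{A}^\star)\ge\rho\,\Phi^\star,
\]
where the last step holds because $\mb{v}$ obtains at least $\Phi^\star$ against every allowed attack. \hfill$\blacksquare$

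\subsection{Proof of Theorem~\ref{thm:tight}}

Let $\gamma=1-c$. Take $\lambda=1/\gamma$ for part~1, and $\lambda=1$ for part~2. For $\mu>0$, define $g_\mu(0)=0$ and $g_\mu(p)=1+\mu(p-1)$ for integers $p\ge1$.

For an integer $m\ge1$, let $N=2m$, $\alpha_s=m$, $\alpha_c=0$, and $\mc{U}_i=\{a_i,b_i\}$. If a set $\mc{Y}$ contains $p$ of the inputs $a_i$ and $p'$ of the inputs $b_i$, put
\[
\Phi(\mc{Y})=\Big(1+\frac1m\Big)g_\gamma(p)+g_\lambda(p').
\]
This function is normalized and non-decreasing. The marginal gain of $a_i$ is $1+1/m$ if no other $a_j$ is present, and $\gamma(1+1/m)$ otherwise. The marginal gain of $b_i$ is $1$ if no other $b_j$ is present, and $\lambda$ otherwise. Hence $c_\Phi=c$ under either convention of Section~\ref{subsec:properties}. When $\lambda=1$, no marginal gain increases as the set grows, so $\Phi$ is submodular and $k_\Phi=c$.

The number $\overline{e}_n$ counts the edges of disjoint cliques of size at most $n$ on $N$ vertices, so $\overline{e}_n<\binom{N}{2}$ for $n<N$. Therefore $\alpha_{c,s}=0$, and \texttt{RATT} uses $m$ baits. Each bait chooses $a_i$, since $\Phi(a_i)>\Phi(b_i)$. Attacking the sensors of the other $m$ robots leaves the value $(1+1/m)g_\gamma(m)$.

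On the other hand, the joint control $(b_1,\dots,b_N)$ obtains at least $g_\lambda(m)>0$ against every allowed attack. Hence
\[
\frac{F(\mb{u},\mc{A}^\star)}{\Phi^\star}\le\Big(1+\frac1m\Big)\frac{1+\gamma(m-1)}{1+\lambda(m-1)}.
\]
As $m\to\infty$, the right-hand side tends to $\gamma/\lambda$, which is $(1-c)^2$ in part~1 and $1-c$ in part~2. Taking $m$ large proves both parts. \hfill$\blacksquare$

\end{document}
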